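# Generalized Convexity with Polynomial Kernels in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a closedness assumption, Sach, Kim and Lee proved that all Kuhn–Tucker points of a locally Lipschitz vector problem are weakly efficient exactly when the problem is KT-pseudoinvex. Their kernel is an arbitrary map. We study when it can be a polynomial. Suppose that the objectives are finite maxima of polynomials (with degree bounds at least two), the constraints are polynomials and the feasible set is compact. Then the equivalence holds with a polynomial kernel for all coefficients outside an algebraic hypersurface. Next, consider polynomial problems with $p$ objectives and $m$ constraints which are unconstrained, or have a compact feasible set and satisfy a constraint qualification. Here no exceptional set is needed if and only if $p=1$ or $p+m\le3$. In all other cases even a real analytic kernel may fail to exist. For arbitrary locally Lipschitz data we remove the closedness assumption and obtain $C^\infty$ kernels, at the price of an arbitrarily small tolerance in the constraint inequalities.

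**Mathematics Subject Classifications:** 90C29; 26B25; 14P10

**Key words:** Invexity, Kuhn–Tucker condition, Polynomial kernel, Semialgebraic function, Vector optimization

## 1. Introduction

Let $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_m)$ be locally Lipschitz maps on $\mathbb R^n$. We study the *Vector Optimization Problem* (VOP)

$$\min f(x)\quad\text{subject to}\quad x\in S:=\{u: g_i(u)\le0\ \ (i=1,\dots,m)\},$$

and the following property, which it may or may not have:

**(W)** *Every Kuhn–Tucker point is weakly efficient.*

For differentiable scalar problems, Hanson [12] obtained (W) by replacing $x-u$ in the gradient inequality with a vector $\eta(x,u)$, called a kernel. Martin [13] weakened this hypothesis to one equivalent to (W). Osuna-Gómez et al. [15] treated several objectives, and Sach, Kim and Lee [19, Theorems 4.1 and 4.1′] treated locally Lipschitz data. The latter showed that, under a closedness assumption, (W) is equivalent to KT-pseudoinvexity. Later variants concern ordering cones and generalized Jacobians [3, 11], and V-invexity [18].

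In these characterizations the kernel is chosen separately at each point, and nothing is asserted about its form. This limits their use, since a kernel must be found before it can certify (W) or enter an algorithm [4]. Smart [20] studied the continuity of kernels of invex functions, and Nishioka [14] constructed explicit kernels for particular classes of functions. We know of no earlier theorem deducing a polynomial kernel from (W) for constrained or vector problems. Such a kernel is a finite object, and finding one of given degree is a convex feasibility problem in its coefficients.

We strengthen the theorem of [19] as follows. Here (CQ) is the Mangasarian–Fromovitz type condition used in [19].

* For all locally Lipschitz data, with no closedness assumption, (W) is equivalent to the existence of $C^\infty$ kernels with an arbitrarily small tolerance in the constraint inequalities. Under (CQ) no tolerance is needed (Theorem 4.1). This step is elementary.
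* Let $S$ be compact, the objectives finite maxima of $C^2$ functions, and the constraints $C^2$ and subject to (CQ). If (W) persists under small quadratic perturbations, there is a polynomial kernel, whatever $n,p,m$ are (Theorem 4.2). For generic polynomial data of this kind, (W) is therefore equivalent to the existence of a polynomial kernel (Theorem 4.2′).
* For $p=1$, semialgebraic data, compact $S$ and (CQ), property (W) is always equivalent to the existence of a kernel that is a polynomial in $u$ and $f(u)$ (Theorem 4.3).
* For polynomial problems that are unconstrained, or have compact $S$ and satisfy (CQ), property (W) always yields a polynomial kernel if and only if $p=1$ or $p+m\le3$ (Theorem 4.4).

We give no bounds on the degrees of the kernels.

Section 2 fixes the definitions. Section 3 studies polynomial solutions of inequalities depending on a parameter. Section 4 proves the results above, and Section 5 treats a constraint set not given by inequalities.

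## 2. Preliminaries

Put $J=\{1,\dots,p\}$ and $I(u)=\{i:g_i(u)=0\}$. Inequalities between vectors are componentwise. We write $h^0(u,\xi)$ and $\partial h(u)$ for the Clarke derivative and subdifferential [8], and co for the convex hull. Let

$$\Omega=\{(x,u)\in S\times S: f(x)<f(u)\}.$$

A point $u\in S$ is *weakly efficient* if $(x,u)\in\Omega$ for no $x$. **Condition (CQ)** means that $0\notin\operatorname{co}\bigcup_{i\in I(u)}\partial g_i(u)$ for all $u\in S$.

DEFINITION 2.1. A point $u\in S$ is a *Kuhn–Tucker point* if

$$0\in\sum_{j\in J}\mu_j\partial f_j(u)+\sum_{i\in I(u)}\lambda_i\partial g_i(u)\tag{2.1}$$

for some $\mu_j,\lambda_i\ge0$ with $\mu\ne0$.

DEFINITION 2.2. Let $\varepsilon\ge0$. A map $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is an *$\varepsilon$-kernel* if, for all $(x,u)\in\Omega$, $j\in J$ and $i\in I(u)$,

$$f_j^0(u,\eta(x,u))<0,\qquad g_i^0(u,\eta(x,u))+\varepsilon f_j^0(u,\eta(x,u))\le0.$$

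A $0$-kernel is called a *kernel*. The number $\varepsilon$ is *admissible* if $\varepsilon>0$, or if $\varepsilon=0$ and (CQ) holds.

Thus (VOP) is KT-pseudoinvex in the sense of [19] exactly when it has a kernel. A kernel is an $\varepsilon$-kernel for every $\varepsilon$. For $u\in S$ put

$$H_\varepsilon(u)=\bigcup_{j\in J}\partial f_j(u)\ \cup\bigcup_{i\in I(u),\,j\in J}\big(\partial g_i(u)+\varepsilon\,\partial f_j(u)\big).$$

This map is locally bounded and has closed graph, because the subdifferentials do and $I(u')\subset I(u)$ for $u'\in S$ near $u$.

PROPOSITION 2.1.

1. *If there is an $\varepsilon$-kernel for every $\varepsilon>0$, then (W) holds.*
2. *If $u\in S$ is not a Kuhn–Tucker point and $\varepsilon$ is admissible, then $0\notin\operatorname{co}H_\varepsilon(u)$.*

*Proof.* 1. Suppose that $(x,u)\in\Omega$ and that (2.1) holds with $\sum\mu_j=1$. Choose $\varepsilon>0$ with $\varepsilon\sum\lambda_i<1$, and let $\xi$ be the value of an $\varepsilon$-kernel at $(x,u)$. Then $\phi:=\sum\mu_jf_j^0(u,\xi)<0$ and $g_i^0(u,\xi)\le-\varepsilon\phi$ for $i\in I(u)$. Now (2.1) gives $0\le(1-\varepsilon\sum\lambda_i)\phi<0$, a contradiction.

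2. Suppose that $0\in\operatorname{co}H_\varepsilon(u)$. Collecting terms and using the convexity of subdifferentials gives (2.1) with $(\mu,\lambda)\ne0$. If $\varepsilon>0$, every term contributes to $\mu$, so $\mu\neq0$. If $\varepsilon=0$, then $\mu\ne0$ by (CQ). So $u$ is a Kuhn–Tucker point. □

We use the Tarski–Seidenberg theorem and the dimension theory of semialgebraic sets [5] freely. In particular, a semialgebraic set has the same dimension as its Zariski closure. For an irreducible real algebraic set $Z$, we write $\mathbb R(Z)$ for its field of rational functions. A statement holds *generically* on $U\subset Z$ if it holds on $U$ outside a proper algebraic subset of $Z$. We also need two known results.

**(F1)** (Positivstellensatz, [5, Corollary 4.4.3].) Let $\varphi,q_1,\dots,q_r$ be polynomials with $\varphi\ge0$ on $\{z\in Z:q_1(z)\ge0,\dots,q_r(z)\ge0\}$. Then $\sigma_1\varphi=\varphi^{2k}+\sigma_2$ on $Z$ for some $k$, where $\sigma_1,\sigma_2$ are sums of products of squares of polynomials and of the $q_l$.

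**(F2)** (Chain rule, [10, Theorem 5.8], based on [6].) Let $h$ be locally Lipschitz and semialgebraic, and let $u(\cdot)$ be a $C^1$ curve. For almost every $t$ we have $(h\circ u)'(t)=\langle\zeta,u'(t)\rangle$ for all $\zeta\in\partial h(u(t))$.

## 3. Consistency of Parametric Inequalities

Let $D\subset\mathbb R^N$. To each $z\in D$ assign a nonempty compact set $H(z)\subset\mathbb R^n$. Assume that $H$ is locally bounded and that its graph is closed in $D\times\mathbb R^n$. Then

$$\psi(z,\xi)=\max_{c\in H(z)}\langle c,\xi\rangle$$

is upper semicontinuous, and it is sublinear in $\xi$. We call $\eta$ a *solution on* $A\subset D$ if

$$\psi(z,\eta(z))<0\qquad(z\in A).\tag{3.1}$$

The first proposition is a version of the usual pseudo-gradient construction (cf. [7]).

PROPOSITION 3.1. *If $0\notin\operatorname{co}H(z)$ for all $z\in D$, then some $C^\infty$ map $\mathbb R^N\to\mathbb R^n$ is a solution on $D$. If $D$ is also compact, some polynomial map is a solution on $D$.*

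*Proof.* By separation and upper semicontinuity, $D$ is covered by countably many open balls $B_l$ such that a constant vector $\xi_l$ is a solution on $B_l\cap D$. Take $C^\infty$ functions $\phi_l\ge0$, positive exactly on $B_l$, with $\|\phi_l\xi_l\|_{C^l}\le2^{-l}$. Then $\eta=\sum\phi_l\xi_l$ is a smooth solution.

If $D$ is compact, then $\psi(z,\eta(z))$ has a negative maximum and $H$ is bounded. So any sufficiently close uniform polynomial approximation of $\eta$ is a solution. □

The set $\Omega$ is usually not compact, and the inequalities degenerate at its boundary. Approximation is then insufficient. We replace it by a pasting argument of a type familiar in real algebraic geometry (cf. [2]).

PROPOSITION 3.2. *Let $D=\{z\in X:\pi(z)\ne0\}$, where $X$ is closed and semialgebraic and $\pi$ is a polynomial. Let the graph of $H$ be semialgebraic. Suppose that, for every irreducible algebraic set $Z$ in which $D\cap Z$ is Zariski dense, some $\eta\in\mathbb R(Z)^n$ satisfies (3.1) generically on $D\cap Z$. Then there is a polynomial solution on $D$.*

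*Proof.* Suppose not. By the Noetherian property there is a minimal algebraic set $V$ with no polynomial solution on $D\cap V$. Then $D\cap V$ is nonempty and Zariski dense in $V$. Hence $D\cap Z$ is Zariski dense in $Z$ for any irreducible component $Z$ of $V$. Fix such a component.

Multiply the rational map given by the hypothesis by the square of a common denominator. This gives a polynomial solution $\eta_0$ on $D\cap(Z\setminus Z')$, where $Z'\subsetneq Z$ is algebraic. Let $V'\subsetneq V$ be the union of $Z'$ and the other components of $V$. After multiplying $\eta_0$ by the sum of the squares of equations of $V'$, we may assume that $\eta_0=0$ on $V'$. It is still a solution on $D\cap(V\setminus V')$.

By minimality there is a polynomial solution $\eta_1$ on $D\cap V'$. The semialgebraic set

$$F=\{z\in D\cap V:\psi(z,\eta_1(z))\ge0\}$$

is closed in $D$ and disjoint from $V'$. On $F$ the function

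$$\chi(z)=\frac{\psi(z,\eta_1(z))}{-\psi(z,\eta_0(z))}$$

is semialgebraic and, by upper semicontinuity, locally bounded.

Put $\omega(z)=1+|z|^2+\pi(z)^{-2}$. The sets $F\cap\{\omega\le R\}$ are compact. The supremum of $\chi$ on them (zero if they are empty) is thus a finite nondecreasing semialgebraic function of $R$, so it has polynomial growth. Hence $\chi<C\omega^k$ on $F$ for some $C>0$ and some positive integer $k$.

By sublinearity, $\eta_1+C\omega^k\eta_0$ is a solution on $F$. It is also a solution on $(D\cap V)\setminus F$, where $\psi(z,\eta_1(z))<0$ and $\psi(z,\eta_0(z))\le0$. Multiplying by $\pi^{2k}$ gives a polynomial solution on $D\cap V$, a contradiction. □

PROPOSITION 3.3. *Let $Z$ be irreducible, and let $U=\{z\in Z:q_1(z)>0,\dots,q_r(z)>0\}$ be Zariski dense in $Z$, the $q_l$ being polynomials. Let $a_1,\dots,a_k$ be polynomial maps into $\mathbb R^n$ with $0\notin\operatorname{co}\{a_1(z),\dots,a_k(z)\}$ on $U$. If $k\le3$, there is $\eta\in\mathbb R(Z)^n$ such that all $\langle a_l,\eta\rangle$ are generically negative on $U$.*

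*Proof.* If two of the $a_l$ are dependent over $\mathbb R(Z)$, they are positive multiples of each other at each point of $U$, and one may be discarded. If the remaining vectors are independent, we solve the equations $\langle a_l,\eta\rangle=-1$.

We are left with three vectors of rank two and a relation $c_1a_1+c_2a_2+c_3a_3=0$, where no polynomial $c_l$ vanishes identically on $Z$. The image of $\eta\mapsto(\langle a_l,\eta\rangle)_l$ is then

$$L=\Big\{w\in\mathbb R(Z)^3:\sum c_lw_l=0\Big\}.$$

Let $T$ consist of the rational functions that are generically nonnegative on $U$, and let $T'=T+c_1c_2T$. The set $T'$ contains all squares and is closed under sums and products.

At no point of $U$ are the three $c_l$ all positive or all negative. Hence $\varphi=-c_1c_3(c_2q_1\cdots q_r)^2$ is nonnegative at the points of $Z$ where $c_1c_2$ and all $q_l$ are nonnegative. Also $\varphi\ne0$ in $\mathbb R(Z)$. By (F1), $\sigma_1\varphi=\varphi^{2\nu}+\sigma_2$ for some $\nu$ and some $\sigma_1,\sigma_2\in T'$.

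If $\sigma_1\ne0$, then $\varphi=\sigma_1(\varphi^{2\nu}+\sigma_2)/\sigma_1^2\in T'$. If $\sigma_1=0$, then $-1\in T'$, and again $\varphi=\frac14(\varphi+1)^2-\frac14(\varphi-1)^2\in T'$. Dividing by squares gives

$$-c_3/c_1=\tau_1+\tau_2\,c_2/c_1\qquad(\tau_1,\tau_2\in T),$$

that is, $(\tau_1,\tau_2,1)\in L\cap T^3$.

By symmetry, $L\cap T^3$ contains a vector with the entry $1$ in any prescribed position. The sum $w$ of three such vectors is generically positive on $U$. Take $\eta$ to be a preimage of $-w$. □

## 4. Problems with Inequality Constraints

We start with arbitrary locally Lipschitz data.

THEOREM 4.1. *The following statements are equivalent:*

(a) *Property (W) holds.*

(b) *For every $\varepsilon>0$ there is an $\varepsilon$-kernel.*

(c) *For every admissible $\varepsilon$ there is a $C^\infty$ $\varepsilon$-kernel that does not depend on $x$.*

*Proof.* (c) ⇒ (b) is clear, and (b) ⇒ (a) is the first part of Proposition 2.1. For (a) ⇒ (c), let $D$ be the set of feasible points that are not weakly efficient. By the second part of Proposition 2.1, Proposition 3.1 applies to $H_\varepsilon$ on $D$. □

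The tolerance in (b) cannot be omitted.

EXAMPLE 4.1. On $\mathbb R^2$ take $g(u)=|u|+u_2$, as in [19, Example 4.2], and $f(u)=u_1-u_2^2$. Then $S=\{0\}\times(-\infty,0]$. On $S\setminus\{0\}$ we have $\nabla g=0$, and $\partial g(0)$ is the unit disc centred at $(0,1)$. So there is no Kuhn–Tucker point, and (W) holds. The origin is not a minimizer, but $g^0(0,\xi)\le0$ forces $f^0(0,\xi)=\xi_1=0$. Hence there is no kernel.

We turn to polynomial kernels. Call (VOP) a *problem of maximum type* if each $f_j=\max_kf_{jk}$ is a finite maximum and all $f_{jk}$ and $g_i$ are $C^2$. A constraint that is itself such a maximum can be replaced by its members.

The members of the indexed family $(f_{jk},g_i)$ are called *pieces*. For $u\in S$, the set $A(u)$ of *active* pieces consists of the $f_{jk}$ with $f_{jk}(u)=f_j(u)$ and the $g_i$ with $g_i(u)=0$. The set $\partial f_j(u)$ is the convex hull of the gradients of the active pieces of $f_j$ [8, Proposition 2.3.12].

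DEFINITION 4.1. A problem of maximum type has property (W) *stably* if there is $\delta>0$ such that (W) holds whenever we add to each $f_{jk}$ a polynomial of degree at most two, and to each $g_i$ a constant, with all coefficients less than $\delta$ in modulus.

Stability of generalized convexity under linear perturbations was considered by Phu and An [16].

LEMMA 4.1. *Let a problem of maximum type satisfy (CQ) and have property (W) stably. Let $a$ be a Kuhn–Tucker point.*

(a) *If $x\in S$ and $f(x)\le f(a)$, then $x=a$.*

(b) *Let $e\ne0$, and suppose that each objective has a piece $h\in A(a)$ with $\langle\nabla h(a),e\rangle\le0$. Put $\kappa_h=\frac12\langle\nabla^2h(a)e,e\rangle$. Then there is $q\in\mathbb R^n$ such that*

$$\langle\nabla h(a),q\rangle<\kappa_h\quad\text{for all }h\in A(a)\text{ with }\langle\nabla h(a),e\rangle=0.\tag{4.1}$$

*Proof.* (a) Subtract $\gamma|\cdot-a|^2$ from all objective pieces, with $\gamma>0$ small. The point $a$ remains a Kuhn–Tucker point. If $x\ne a$, it is not weakly efficient in the new problem, contrary to stability.

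(b) Suppose that (4.1) is inconsistent. Consider the polytope of weights $\lambda_h\ge0$, indexed by the pieces in (4.1), with $\sum\lambda_h=1$ and $\sum\lambda_h\nabla h(a)=0$. By the theorem of the alternative it contains a point, and hence a vertex, with $\sum\lambda_h\kappa_h\le0$.

Let $B$ be the support of such a vertex $\lambda$. The vectors $(\nabla h(a),1)$, $h\in B$, are independent. So $\lambda$ is, up to a factor, the only linear relation among the gradients $\nabla h(a)$, $h\in B$. By (CQ), $B$ contains an objective piece.

For each objective with no piece in $B$, choose an active piece with $\langle\nabla h(a),e\rangle\le0$. Let $B'$ be the set of chosen pieces. For small $\gamma>0$, subtract

* $\gamma|\cdot-a|^2$ from the objective pieces in $B$,
* $\gamma\langle e,\cdot-a\rangle$ from the pieces in $B'$,
* $\gamma$ from all pieces outside $B\cup B'$.

In the new problem $a$ is feasible, its active set is $B\cup B'$, and it is a Kuhn–Tucker point. The new values $\tilde\kappa_h$ satisfy $\beta:=\sum\lambda_h\tilde\kappa_h<0$. Since $\sum\lambda_h(\beta-\tilde\kappa_h)=0$, there is $w$ with

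$$\langle\nabla h(a),w\rangle+\tilde\kappa_h=\beta\qquad(h\in B).$$

Along $a+te+t^2w$, the new pieces in $B$ change by $\beta t^2+o(t^2)$, and those in $B'$ have negative derivative at $t=0$. For small $t>0$ this point is feasible and improves every objective. This contradicts stability. □

THEOREM 4.2. *Let (VOP) be of maximum type, let $S$ be compact and let (CQ) hold. If (W) holds stably, then (VOP) has a polynomial kernel.*

*Proof.* We correct $x-u$ by a term of second order, an idea going back to Craven [9]. Our correction is rational, and its denominator is cleared at the end.

For $(x,u)\in\Omega$ write

$$d=x-u,\qquad t=|d|>0,\qquad e=d/t,\qquad \sigma(x,u)=(u,ee^{\mathsf T}).$$

Let $\Sigma$ be the closure of $\sigma(\Omega)$. It is compact. For $h\in A(u)$ we have $h(x)\le h(u)$. Since the Hessians are bounded on $\operatorname{co}S$, there is a constant $\rho$ with

$$\langle\nabla h(u),d\rangle\le\rho t^2\qquad((x,u)\in\Omega,\ h\in A(u)).\tag{4.2}$$

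We claim that each $\sigma_0=(a,E)\in\Sigma$ has a neighbourhood $O$, a vector $q$ and a number $c>0$ such that

$$\langle\nabla h(u),\,t^{-2}d+q\rangle\le-c\tag{4.3}$$

whenever $(x,u)\in\Omega$, $\sigma(x,u)\in O$ and $h\in A(u)$. Note that $A(u)\subset A(a)$ for $u\in S$ near $a$.

Suppose first that $a$ is not a Kuhn–Tucker point. Proposition 2.1 and separation give $q$ with $\langle\nabla h(a),q\rangle\le-\rho-2$ for all $h\in A(a)$. The claim follows from (4.2).

Now let $a$ be a Kuhn–Tucker point. By compactness and Lemma 4.1(a), $t\to0$ along every sequence in $\Omega$ with $u\to a$. Choose a sequence with $\sigma(x,u)\to\sigma_0$ along which $e\to e_0$ and $A(u)$ is constant. By (4.2), the members of this constant set satisfy $\langle\nabla h(a),e_0\rangle\le0$. They include a piece of every objective. Let $q$ be given by Lemma 4.1(b) for $e_0$.

If the claim fails for this $q$, there are a sequence with $\sigma(x,u)\to\sigma_0$ and a fixed piece $h\in A(u)$ for which the left side of (4.3) has nonnegative lower limit. Since $E=e_0e_0^{\mathsf T}$, we may assume that $e\to e_0$ or $e\to-e_0$. There are two cases.

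* If $\langle\nabla h(a),e_0\rangle\ne0$, then $\langle\nabla h(u),e\rangle$ has a nonzero limit, which is negative by (4.2). So the left side of (4.3) tends to $-\infty$.
* If $\langle\nabla h(a),e_0\rangle=0$, Taylor's formula gives
$$0\ge h(x)-h(u)=\langle\nabla h(u),d\rangle+t^2(\kappa_h+o(1)),$$
because $\kappa_h$ is the same for $e_0$ and $-e_0$. So the upper limit is at most $\langle\nabla h(a),q\rangle-\kappa_h<0$.

Both cases are contradictory, and the claim is proved.

A finite partition of unity now gives a continuous map $Q:\Sigma\to\mathbb R^n$ and a number $c>0$ such that (4.3) holds on all of $\Omega$ with $q=Q(\sigma(x,u))$. The gradients are bounded on $S$. So, after halving $c$, we may take $Q$ polynomial by the Weierstrass theorem. For an integer $k\ge\max\{1,\deg Q\}$, the map

$$\eta(x,u)=|d|^{2k}\Big(d+|d|^2\,Q\big(u,\,dd^{\mathsf T}/|d|^2\big)\Big)$$

is polynomial. It satisfies $\langle\nabla h(u),\eta(x,u)\rangle<0$ for $(x,u)\in\Omega$ and $h\in A(u)$, so it is a kernel. □

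Fix $n,p,m$, the number of pieces of each objective, and a degree bound for each piece. Assume that the bounds for the objective pieces are at least two. Let $\mathcal P$ be the vector space of all families of polynomial pieces within these bounds.

THEOREM 4.2′. *There is a nonzero polynomial $\Delta$ on $\mathcal P$ such that, for every problem with $\Delta\ne0$ and compact $S$, property (W) holds if and only if there is a polynomial kernel.*

*Proof.* The set $\mathcal W\subset\mathcal P$ of problems with property (W) is semialgebraic. So is the set $\mathcal N$ of problems violating (CQ).

Fix all coefficients except the constant terms of the $g_i$. By Sard's theorem, for almost all values of these terms, zero is a regular value of every nonempty subfamily of the $g_i$. Then (CQ) holds. So $\mathcal N$ has measure zero.

The semialgebraic sets $\mathcal N$ and $\mathcal W\setminus\operatorname{int}\mathcal W$ therefore have empty interior, and both lie in the zero set of a nonzero polynomial $\Delta$. If $\Delta\ne0$ and (W) holds, then (CQ) holds and (W) holds stably, so Theorem 4.2 applies. The converse follows from Proposition 2.1. □

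For a single objective no genericity is needed, and the data may be any locally Lipschitz semialgebraic functions.

THEOREM 4.3. *Let $p=1$, let $f$ and $g$ be locally Lipschitz and semialgebraic, and let $S$ be compact. Then (W) holds if and only if, for every admissible $\varepsilon$, there is a polynomial map $P:\mathbb R^{n+1}\to\mathbb R^n$ such that $\eta(x,u)=P(u,f(u))$ is an $\varepsilon$-kernel.*

*Proof.* Sufficiency follows from Proposition 2.1. Assume (W) and $S\ne\emptyset$. We apply Proposition 3.2 with $z=(u,y)$ and

$$X=\{(u,f(u)):u\in S\},\qquad \pi=y-\min_Sf,\qquad H(z)=H_\varepsilon(u).$$

By Proposition 2.1, $0\notin\operatorname{co}H(z)$ on $D$. Let $Z$ be irreducible of dimension $k$, with $D\cap Z$ Zariski dense in $Z$.

If $y$ is constant on $Z$, then $D\cap Z=X\cap Z$ is compact. Proposition 3.1 gives a polynomial solution on it.

Otherwise $y$ is transcendental over $\mathbb R$ in $\mathbb R(Z)$. So there is an $\mathbb R$-derivation $\mathcal D$ of this field with $\mathcal Dy=-1$. Put $v=(\mathcal Du_1,\dots,\mathcal Du_n)$. The rational field $(v,-1)$ annihilates the differentials of all polynomials vanishing on $Z$. It is therefore tangent to $Z$ at the nonsingular points where it is defined.

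Let $U$ be the set of such points having a neighbourhood in $Z$ which lies in $D$ and on which $I(u)$ is constant. Then $U$ is a semialgebraic manifold of dimension $k$, and $(D\cap Z)\setminus U$ has smaller dimension.

Along a short integral curve of $(v,-1)$ in $U$, the function $f(u)=y$ has derivative $-1$ and the active $g_i$ vanish identically. By (F2), at almost every point of the curve,

$$f^0(u,v)=-1,\qquad g_i^0(u,v)=0\quad(i\in I(u)).\tag{4.4}$$

The subset of $U$ where (4.4) holds is thus dense. It is also semialgebraic, so its complement has dimension less than $k$. Hence (4.4) holds generically on $D\cap Z$.

If $\varepsilon>0$, then (4.4) shows that $v$ satisfies (3.1) generically.

If $\varepsilon=0$, apply Proposition 3.1 to the map $u\mapsto\bigcup_{i\in I(u)}\partial g_i(u)$ on the compact set $\{u\in S:I(u)\ne\emptyset\}$. This is allowed by (CQ). We obtain a polynomial map $w$ with $g_i^0(u,w(u))<0$ for $u\in S$ and $i\in I(u)$. Scale it so that $f^0(u,w(u))<1$ on $S$. Then $v+w$ satisfies (3.1) generically.

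Proposition 3.2 now gives $P$. □

The next three examples have polynomial data and satisfy (CQ) and (W). Yet none has a kernel that is real analytic in $u$. The comparison of vanishing orders is modelled on the obstructions to separating semialgebraic sets by polynomials [1] and to weak isotropy of quadratic forms [17].

For $F(s,\theta)$ analytic near $\{0\}\times\mathbb R$, let $\operatorname{ord}F$ be the least $k$ with $\partial_s^kF(0,\cdot)\not\equiv0$, or $\infty$ if there is none. For all $\theta$ outside a discrete set, this is the vanishing order of $F(\cdot,\theta)$ at zero.

EXAMPLE 4.2 ($p=4$, $m=0$). For $u=(s,t)$ let

$$f_1=s^2,\quad f_2=(t-s^2)^2+4s^2,\quad f_3=t^2+s^4,\quad f_4=t^2(t-2)^2+s^4.$$

Let $s\ne0$. If $t-s^2<2$, all four objectives have negative derivative in the direction $(-s,0)$. If $t-s^2\ge2$, this holds in the direction $(-\delta s,-1)$ for small $\delta>0$. So every Kuhn–Tucker point has $s=0$ and minimizes $f_1$. Thus (W) holds.

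Suppose that $\eta$ is a kernel and that $\eta(0,\cdot)=(\alpha,\beta)$ is analytic. For $s\ne0$ we have $f(0)<f(u)$. The inequality for $f_1$ gives $s\alpha<0$, so $\operatorname{ord}\alpha$ is finite.

For $1<t<2$, the $t$-derivatives of $f_3$ and $f_4$ have opposite signs. Their inequalities give $|\beta|\le C(t)|s^3\alpha|$, so $\operatorname{ord}\beta\ge\operatorname{ord}\alpha+3$.

For $t>2$ and small $s\neq0$, the inequality for $f_2$ reads

$$(t-s^2)\beta<-2(t-2-s^2)|s\alpha|.$$

So $\operatorname{ord}\beta\le\operatorname{ord}\alpha+1$, a contradiction.

EXAMPLE 4.3 ($p=3$, $m=1$). For $u=(s,r)$ let

$$g=s^2+r^2-1,\qquad f_1=s^2,\qquad f_2=s+g,\qquad f_3=s^4-sg-g^2.$$

Points of $S$ with $s=0$ minimize $f_1$.

Near a feasible point with $r\ne0$, use $(s,g)$ as coordinates. If $s>0$, all $\partial_sf_j$ are positive, so (2.1) fails. If $s<0$, the $g$-component of (2.1) forces $\mu_2=\mu_3=0$, and then the $s$-component forces $\mu_1=0$.

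On the diameter $r=0$, the derivatives of $f_1,f_2,f_3,g$ with respect to $s$ are $2s$, $1+2s$, $1+4s-3s^2$ and $2s$. So a Kuhn–Tucker point there has $-\frac12\le s\le0$. Any feasible point with smaller $f_1$ has first coordinate $s'>s$, and there $f_2\ge s'+s'^2-1>s+s^2-1$. Thus (W) holds.

On the arc $u=(s,\sqrt{1-s^2})$ we have $f(0)<f(u)$ for $0<|s|<1$. For a kernel analytic in $u$, the functions $\alpha=ds(\eta(0,u))$ and $\beta=-dg(\eta(0,u))$ are analytic in $s$. For $s\ne0$ they satisfy

$$s\alpha<0,\qquad\alpha<\beta,\qquad4s^3\alpha+s\beta<0,\qquad\beta\ge0.$$

Hence $0<\alpha<\beta$ for $s<0$, while $0\le\beta<4s^2|\alpha|$ for $s>0$. These give $\operatorname{ord}\beta\le\operatorname{ord}\alpha<\infty$ and $\operatorname{ord}\beta\ge\operatorname{ord}\alpha+2$, a contradiction.

EXAMPLE 4.4 ($p=2$, $m=2$). For $u=(s,r,t_1,t_2)$ let

$$g_1=t_1^2+t_2^2-1,\qquad g_2=s^2+r^2-1,\qquad\phi=1-t_1g_1,$$

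$$f_1=s^2(5+r^2\phi),\qquad f_2=-11s+(3t_1+2)g_2.$$

On $S$ we have $0\le\phi\le2$ and

$$f_1\ge5s^2,\qquad f_2\ge5(s^2-1)-11s.\tag{4.5}$$

The last bound is decreasing on $[-1,1]$. So a feasible point with $s>0$ and equality in both parts of (4.5) is weakly efficient. Feasible points with $s=0$ minimize $f_1$. Now consider a Kuhn–Tucker point with $s\ne0$, and put $\lambda_i=0$ for inactive constraints.

If $r\ne0$, use $(s,g_2,t_1,t_2)$ as coordinates. The first three components of (2.1) are

$$2\mu_1s\big(5+(r^2-s^2)\phi\big)=11\mu_2,$$
$$\mu_1s^2\phi+\mu_2(3t_1+2)+\lambda_2=0,$$
$$\mu_1s^2r^2(1-3t_1^2-t_2^2)+3\mu_2g_2+2\lambda_1t_1=0.$$

The first gives $\mu_1,\mu_2>0$, and the second gives $t_1\le-\frac23$. The left side of the third is then negative, which is impossible.

So $r=0$. In the original coordinates, (2.1) gives

$$(10\mu_1+2\lambda_2)s=\mu_2\big(11-2s(3t_1+2)\big),\qquad 2\lambda_1(t_1,t_2)=(-3\mu_2g_2,0).$$

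The first equation yields $\mu_2>0$ and $s>0$. The second yields $g_2=0$ or $(t_1,t_2)=(1,0)$. In either case both parts of (4.5) are equalities. Thus (W) holds.

Let $x=(0,0,1,0)$, so that $f(x)=(0,-5)$. On the surface $u=(s,\sqrt{1-s^2},\cos\theta,\sin\theta)$ we have $f(x)<f(u)$ for small $s\ne0$. At its points, with $\kappa=12-4s^2$,

$$df_1=s\kappa\,ds+s^2dg_2-s^2(1-s^2)t_1\,dg_1,\qquad df_2=-11\,ds+(3t_1+2)\,dg_2.$$

For a kernel analytic in $u$, put $z_j=-df_j(\eta(x,u))$ and $w_i=-dg_i(\eta(x,u))$. These are analytic in $(s,\theta)$, with $z_j>0$ and $w_i\ge0$ for small $s\ne0$. Eliminating $ds$ gives

$$11\big[z_1+s^2(1-s^2)t_1w_1\big]=-s\big[\kappa z_2-\big(11s+\kappa(3t_1+2)\big)w_2\big].$$

For small $s\ne0$ of either sign, the left bracket is positive if $\cos\theta>0$, and the right bracket is positive if $\cos\theta<-\frac23$. So both brackets have finite even order. But the identity shows that their orders differ by one.

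Examples 4.3 and 4.4 show that the stability hypothesis of Theorem 4.2 and the exceptional set of Theorem 4.2′ cannot be dropped. Together, the three examples also give the exact threshold.

THEOREM 4.4. *Fix $p\ge1$ and $m\ge0$. Let $\mathcal C$ be the class of problems (VOP), in any number of variables, with $p$ polynomial objectives and $m$ polynomial constraints. If $m\ge1$, require also that $S$ be compact and that (CQ) hold. The following statements are equivalent:*

(a) *$p=1$ or $p+m\le3$.*

(b) *A problem in $\mathcal C$ has property (W) if and only if it has a polynomial kernel.*

(c) *Every problem in $\mathcal C$ with property (W) has a kernel that is real analytic in $u$ for each fixed $x$.*

*Proof.* (a) ⇒ (b). A kernel implies (W) by Proposition 2.1, so assume (W). If $p=1$ and $m\ge1$, Theorem 4.3 with $\varepsilon=0$ gives a polynomial kernel.

Let $p+m\le3$. We apply Proposition 3.2 with $z=(x,u)$, $H(z)=H_0(u)$ and

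$$X=\{(x,u)\in S\times S:f(x)\le f(u)\},\qquad\pi=\prod_{j\in J}\big(f_j(u)-f_j(x)\big).$$

Then $D=\Omega$. Let $Z$ be irreducible with $\Omega\cap Z$ Zariski dense in $Z$. Let $q_1,\dots,q_r$ be those of the polynomials $-g_i(x)$, $-g_i(u)$ and $f_j(u)-f_j(x)$ that do not vanish identically on $Z$. They include all the $f_j(u)-f_j(x)$.

The set $U=\{z\in Z:q_1>0,\dots,q_r>0\}$ lies in $\Omega\cap Z$ and coincides with it outside a proper algebraic subset of $Z$. The set $I(u)$ is constant on $U$. So on $U$ the set $H(z)$ consists of the values of at most three fixed polynomial maps. Its convex hull omits zero by Proposition 2.1. Proposition 3.3 thus verifies the hypothesis of Proposition 3.2, which gives a polynomial kernel.

(b) ⇒ (c) is clear.

(c) ⇒ (a). If (a) fails, then $p\ge4$ and $m=0$, or $p\ge3$ and $m\ge1$, or $p=2$ and $m\ge2$. Take Example 4.2, 4.3 or 4.4, respectively. Repeat an objective and add constraints $-1\le0$ as often as needed. This changes neither (W) nor the set of kernels, so (c) fails. □

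REMARK 4.1. The argument for $p+m\le3$ does not use compactness. It applies to every polynomial problem that satisfies (CQ) and has $p+|I(u)|\le3$ on $S$.

## 5. Problems on a Semialgebraic Set

Finally, let $S$ be a nonempty compact semialgebraic set, and let $f$ be a scalar locally Lipschitz semialgebraic function. Write $T_S(u)$ and $N_S(u)$ for the Clarke tangent and normal cones. As in [19, Section 5], a point $u\in S$ is a *generalized stationary point* if $0\in\partial f(u)+N_S(u)$.

THEOREM 5.1. *Suppose that $T_S(u)$ has nonempty interior for every $u\in S$. Then every generalized stationary point minimizes $f$ on $S$ if and only if there is a polynomial map $P$ such that $\eta(u)=P(u,f(u))$ satisfies, for all $u\in S$,*

$$\eta(u)\in T_S(u),\qquad f(u)>\min_Sf\ \Rightarrow\ f^0(u,\eta(u))<0.$$

*Proof. Sufficiency.* If $\zeta\in\partial f(u)$ and $-\zeta\in N_S(u)$, then $f^0(u,\eta(u))\ge\langle\zeta,\eta(u)\rangle\ge0$. So $u$ is a minimizer.

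*Necessity.* Under the interior hypothesis, the cones $N_S(u)$ are pointed and $N_S$ has closed graph [8, Theorem 2.5.8 and its corollaries]. Let $N^1(u)$ be the set of unit vectors in $N_S(u)$. Then $0\notin\operatorname{co}N^1(u)$. At points that are not minimizers, also $0\notin\operatorname{co}(\partial f(u)\cup N^1(u))$.

Repeat the proof of Theorem 4.3 with $H(z)=\partial f(u)\cup N^1(u)$. The case of constant $y$ is unchanged. In the other case, the distance function $d_S$ vanishes along the integral curves. The cone $N_S(u)$ is the closed cone generated by $\partial d_S(u)$. So (F2) shows that, generically, $f^0(u,v)=-1$ and $v\perp N_S(u)$.

Proposition 3.1, applied to $N^1$ on the compact set where it is nonempty, gives a polynomial map $w$ with $\langle\nu,w(u)\rangle<0$ for $\nu\in N^1(u)$. After scaling $w$ as before, $v+w$ satisfies (3.1) generically.

Proposition 3.2 gives a polynomial solution on $D$. Its values lie in $T_S(u)$ by polarity. Multiplying it by $\pi$, which is positive on $D$ and zero at the minimizers, gives $P$. □

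## References

1. Acquistapace, F., Andradas, C. and Broglia, F. (1999), Separation of semialgebraic sets. *Journal of the American Mathematical Society* 12, 703–728.
2. Andradas, C., Bröcker, L. and Ruiz, J.M. (1996), *Constructible Sets in Real Geometry*, Springer, Berlin.
3. Antczak, T. and Studniarski, M. (2021), Vector critical points and cone efficiency in nonsmooth vector optimization. *Taiwanese Journal of Mathematics* 25, 183–206.
4. Barik, A., Sra, S. and Honorio, J. (2023), Invex programs: first order algorithms and their convergence. arXiv:2307.04456.
5. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.
6. Bolte, J., Daniilidis, A., Lewis, A.S. and Shiota, M. (2007), Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization* 18, 556–572.
7. Chang, K.-C. (1981), Variational methods for non-differentiable functionals and their applications to partial differential equations. *Journal of Mathematical Analysis and Applications* 80, 102–129.
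8. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
9. Craven, B.D. (1981), Invex functions and constrained local minima. *Bulletin of the Australian Mathematical Society* 24, 357–366.
10. Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J.D. (2020), Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics* 20, 119–154.
11. Gutiérrez, C., Jiménez, B., Novo, V. and Ruiz-Garzón, G. (2016), Vector critical points and efficiency in vector optimization with Lipschitz functions. *Optimization Letters* 10, 47–62.
12. Hanson, M.A. (1981), On sufficiency of the Kuhn–Tucker conditions. *Journal of Mathematical Analysis and Applications* 80, 545–550.
13. Martin, D.H. (1985), The essence of invexity. *Journal of Optimization Theory and Applications* 47, 65–76.
14. Nishioka, A. (2025), Revisiting invex functions: explicit kernel constructions and characterizations. arXiv:2510.05523.
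15. Osuna-Gómez, R., Beato-Moreno, A. and Rufián-Lizana, A. (1999), Generalized convexity in multiobjective programming. *Journal of Mathematical Analysis and Applications* 233, 205–220.
16. Phu, H.X. and An, P.T. (1996), Stable generalization of convex functions. *Optimization* 38, 309–318.
17. Prestel, A. (1984), *Lectures on Formally Real Fields*, Lecture Notes in Mathematics 1093, Springer, Berlin.
18. Rinne, V., Nikulin, Y. and Mäkelä, M. (2025), On invex functions with same η in single and multivalued nonsmooth optimization with Clarke's subdifferential. arXiv:2502.06479.
19. Sach, P.H., Kim, D.S. and Lee, G.M. (2005), Generalized convexity and nonsmooth problems of vector optimization. *Journal of Global Optimization* 31, 383–403.
20. Smart, I. (1996), On the continuity of the kernel of invex functions. *Journal of Mathematical Analysis and Applications* 197, 548–557.
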